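# Proper evaluation of forecasts using CRPS distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of the Continuous Ranked Probability Score (CRPS) says little about extreme events. It has therefore been proposed to compare forecasts through the distribution of the score, and especially through its tail. Such a comparison should be proper: whatever information is available, no forecast based on it should be ranked ahead of the true conditional distribution.

We determine all proper rankings of the CRPS distributions whose expected shortfall has the same order as their high quantiles. This class contains every domain of attraction with extreme value index below one. No continuity is required of the ranking. It is proper if and only if it weakly prefers one distribution to another whenever the first has a smaller mean and high quantiles bounded by a constant multiple of those of the second. The same holds for the weighted CRPS with infinite total weight, the energy score and the squared error. On this class the tail index of the CRPS is proper, and for heavy-tailed observations with finite mean it gives a skill index that never decreases with information. However, no proper ranking on the class can enforce tail equivalence. We also characterize the proper rankings of integrable logarithmic scores. One of them detects an exponential tail issued for Pareto observations.

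## 1. Introduction

Rare events contribute little to an average, so a forecast with a good mean score may still fail when it matters most. The standard score for a real observation $y$ and a forecast with cumulative distribution function (cdf) $F$ is

$$\mathrm{CRPS}(F,y)=\int_{-\infty}^{\infty}\big(F(x)-\mathbf 1\{x\ge y\}\big)^2\,dx .$$

Replacing $dx$ by $w(x)\,dx$ gives the weighted CRPS of Gneiting and Ranjan (2011). The means of these scores are proper (Gneiting and Raftery, 2007), and therefore reward additional information (Holzmann and Eulert, 2014). Propriety is lost if only the cases with an extreme observation are retained (Lerch et al., 2017).

Taillardat, Fougères, Naveau and de Fondeville (2023) showed that a forecast with the wrong tail can have an almost optimal mean weighted CRPS. Brehmer and Strokorb (2019) extended this to general proper scoring rules. As a remedy, Taillardat et al. treated the CRPS as a random variable and studied it with extreme value theory (EVT); see also Bessac and Naveau (2021). They introduced an index for calibrated forecasts, and observed that a deliberately biased forecaster can obtain a higher value than the ideal one. They closed by asking for a theory of scoring based on functionals of the score distribution other than its mean.

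Later work has mostly changed the object that is evaluated. Allen et al. (2025) check calibration in the tail, and Bladt and Øhlenschlæger (2026) score normalized upper order statistics of an identically distributed sample. It has also long been known that particular nonlinear summaries of a proper score reward misreporting, as with nonlinear utilities (Winkler and Murphy, 1970; Liu and Saona, 2026) and rank-dependent ones (Kothiyal et al., 2011). These results do not tell which summaries remain proper. In particular they do not cover the summaries used in EVT, which are discontinuous and are not expected utilities.

This work answers that question for the CRPS distributions in a class $\mathcal M$ that contains every domain of attraction with index below one. Let $m(\mu)$ be the mean of a score distribution $\mu$, and $q_\mu(u)$ its quantile of level $1-u$. We prove that a criterion $\rho$ on $\mathcal M$ is proper if and only if

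$$m(\mu)<m(\nu)\ \text{ and }\ q_\mu(u)=O(q_\nu(u))\ \text{ as }u\to0\quad\Longrightarrow\quad \rho(\mu)\le\rho(\nu). \tag{1}$$

Proper evaluation beyond the mean is therefore possible. Apart from breaking exact ties, the only admissible reason to overrule the mean is the order of growth of the extreme scores. To our knowledge this characterization is new. The sufficiency of (1) follows from elementary inequalities, and the main work is to show that no other criterion is proper.

Section 2 states the characterization and shows that it fails at every distribution with finite mean outside $\mathcal M$. Section 3 draws the consequences for extreme events and treats the logarithmic score. Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2. Propriety beyond the mean score

### 2.1. Return levels of a score

For a distribution $\mu$ and $0<u<1$, the return level and the expected shortfall are

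$$q_\mu(u)=\inf\{s:\mu(s,\infty)\le u\},\qquad \mathrm{ES}_\mu(u)=\frac1u\int_0^u q_\mu(v)\,dv .$$

The function $q_\mu$ is non-increasing and has distribution $\mu$ under Lebesgue measure on $(0,1)$. The notation $q_\mu=O(q_\nu)$ always refers to $u\to0$.

**Definition 1.** The class $\mathcal M$ consists of the distributions $\mu$ on $[0,\infty)$ such that $\mathrm{ES}_\mu=O(q_\mu)$.

Members of $\mathcal M$ have finite mean, and all bounded distributions are members. Suppose that $\mu$ is unbounded and lies in a domain of attraction with index $\gamma\in[0,1)$. Then $q_\mu$ is regularly varying at zero with exponent $-\gamma$, and Karamata's theorem gives $\mathrm{ES}_\mu/q_\mu\to1/(1-\gamma)$ (de Haan and Ferreira, 2006). So $\mathcal M$ covers the whole range $\gamma<1$ considered by Taillardat et al. (2023). If $\nu\in\mathcal M$, $q_\mu=O(q_\nu)$ and $q_\nu=O(q_\mu)$, then $\mu\in\mathcal M$.

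We define the *tail index* of any distribution on $[0,\infty)$ by

$$\gamma(\mu)=\inf\Big\{g>0:\int s^{1/g}\,\mu(ds)<\infty\Big\}.$$

In a domain of attraction, this is the positive part of the extreme value index.

### 2.2. Proper criteria

We consider *kernel scores*, that is,

$$S(F,y)=\Big\|\Phi(y)-\int\Phi\,dF\Big\|^2, \tag{2}$$

where $\Phi$ maps outcomes into a Hilbert space. Such a score has *full range* if the distance $\|\Phi(y)-\Phi(y')\|$ takes every non-negative value, at pairs $(y,y')$ that can be chosen measurably. The CRPS, the weighted CRPS with $\int w=\infty$, the energy score and the squared error are all of this kind; see Appendix A.

A *prediction space* consists of an observation $Y$, a $\sigma$-algebra $\mathcal A$ describing the available information, and an $\mathcal A$-measurable forecast $F$. The *ideal* forecast is $G=\mathcal L(Y\mid\mathcal A)$. We write $\mu\lhd\nu$ if, in some prediction space, $S(G,Y)$ has distribution $\mu$ and $S(F,Y)$ has distribution $\nu$.

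**Definition 2.** A *criterion* is any map $\rho$ from a set of score distributions to a partially ordered set, smaller values being better. It is *proper* if $\rho(\mu)\le\rho(\nu)$ for all $\mu\lhd\nu$ in its domain. It is *strictly proper* if, in addition, the inequality is strict when $\mu\ne\nu$.

For $\rho=m$ this is the usual notion of propriety. Allowing partial orders covers vectors of summaries and transitive dominance relations between curves.

**Proposition 1.** *Let $S$ be any kernel score. In every prediction space,*

$$\mathbb E\,\varphi\big(\sqrt{S(G,Y)}\big)\le \mathbb E\,\varphi\big(2\sqrt{S(F,Y)}\big) \tag{3}$$

*for all non-decreasing convex $\varphi\ge0$. Hence $\min(\gamma(\cdot),2)$ is a proper criterion on all distributions on $[0,\infty)$, and $\gamma(\cdot)$ is proper on those with finite mean. If $S$ has full range, the cap $2$ cannot be raised.*

Thus a forecaster who hedges may reduce a high moment of the score by a constant factor, but cannot turn an infinite moment of order at least $1/2$ into a finite one.

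### 2.3. A characterization

**Theorem 1.** *Let $S$ be a kernel score with full range, such as the CRPS. A criterion $\rho$ on $\mathcal M$ is proper if and only if (1) holds for all $\mu,\nu\in\mathcal M$. It is strictly proper if and only if (1) holds with a strict inequality in the conclusion.*

For example, $m+c\gamma$ is strictly proper for each $c\ge0$. So is the rule that compares tail indices first and means second. On the other hand, a proper criterion can never reverse the order of the means of two bounded distributions. This excludes the median, fixed quantiles, expected shortfalls and higher moments of the score.

Call $\rho$ a *tail criterion* if $\rho(\mu)=\rho(\nu)$ whenever $q_\mu=q_\nu$ near zero.

**Corollary 1.** *For a kernel score with full range, a tail criterion on $\mathcal M$ is proper if and only if $q_\mu=O(q_\nu)$ implies $\rho(\mu)\le\rho(\nu)$.*

This determines which parts of an extreme value analysis of the scores can be used properly. A positive extreme value index can be used, as can the exponent $\theta$ of a Weibull-type tail $q_\mu(u)\sim c\,(\log 1/u)^\theta$. The scale of the tail cannot, because a proper tail criterion is unchanged when the score is multiplied by a positive constant. The value of a finite endpoint or of a negative index cannot be used either, because such a criterion is constant on the bounded distributions other than $\delta_0$.

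The restriction to $\mathcal M$ is exactly what is needed.

**Theorem 2.** *Let $S$ be a kernel score with full range and let $\nu$ have finite mean. Then $\nu\in\mathcal M$ if and only if (1) holds for every $\mu$ and every proper criterion defined on all distributions on $[0,\infty)$ with finite mean.*

The proof of Theorem 1 starts from the fact that the ideal score distribution in one prediction space can be a hedged score distribution in another. The inequalities imposed by propriety can therefore be chained. By (2), each link of a chain is an orthogonal projection. Many projections, each of which moves the forecast error only slightly, can reshape a bounded score distribution at almost no cost in its mean. We carry out this reshaping at all scales simultaneously. When $\nu\in\mathcal M$, it raises the extreme return levels by any prescribed factor in finitely many links.

Rotating a vector by many nearby projections is the mechanism of the quantum Zeno effect (Aharonov and Vardi, 1980). Cherny and Grigoriev (2007) used chains of conditional expectations in a related way to study risk measures.

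## 3. Consequences for extreme events

### 3.1. A proper index of skill for extremes

In Sections 3.1 and 3.2 the score is the CRPS, and $\mu_F$ denotes the distribution of $\mathrm{CRPS}(F,Y)$. Suppose that $\mathbb E|Y|<\infty$ and that $|Y|$ has tail index $\gamma_Y>0$. Define

$$I(F)=1-\frac{\gamma(\mu_F)}{\gamma_Y}.$$

**Corollary 2.** *Under these assumptions, let $G=\mathcal L(Y\mid\mathcal A)$.*

1. *$I(F)\le I(G)$ for every $\mathcal A$-measurable forecast $F$, calibrated or not.*
2. *$I(G)$ lies in $[0,1]$, vanishes for the climatological forecast $\mathcal L(Y)$, and does not decrease when $\mathcal A$ is enlarged.*
3. *$\gamma(\mu_G)$ is the smallest tail index of $|Y-\hat y|$ over all $\mathcal A$-measurable point forecasts $\hat y$. The conditional median attains it.*

Taillardat et al. (2023) conjectured that their index is non-negative and increases as a calibrated forecast approaches the ideal one. Part 2 establishes properties of this kind for $I$, and part 1 shows that $I$ needs no preliminary check of calibration. By part 3, $I(G)$ is the fraction of the tail index that the information allows one to remove from the forecast error. For independent, identically distributed scores with a regularly varying tail, Hill's estimator is consistent for $\gamma(\mu_F)$ (Mason, 1982).

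The index can disagree with the mean. Let $Y=A+B$, where $B$ is standard normal and $A$ is an independent generalized Pareto variable $\mathrm{GP}(\sigma,\gamma)$ with $0<\gamma<1$. The ideal forecaster who knows $A$ has mean CRPS $1/\sqrt\pi$ and $I=1$. The one who knows $B$ has mean CRPS $\sigma/\{(2-\gamma)(1-\gamma)\}$ and $I=0$. For small $\sigma$ the mean favours the second, although only the first anticipates the most extreme outcomes. Both verdicts come from proper criteria.

### 3.2. Tail equivalence and the Gamma–exponential benchmark

Two distributions with infinite upper endpoint are *tail equivalent* if the ratio of their survival functions has a positive finite limit. One might hope that some proper criterion, perhaps a discontinuous one, always favours forecasts that are tail equivalent to the ideal one. Theorem 1 rules this out on $\mathcal M$.

**Corollary 3.** *In a prediction space, suppose that $\mu_G,\mu_F\in\mathcal M$ and $\mathbb P(F\ne G)>0$. Let $H$ be any $\mathcal A$-measurable forecast with infinite upper endpoint. There is an $\mathcal A$-measurable forecast $F'$, almost surely tail equivalent to $H$, such that $\mu_{F'}\in\mathcal M$ and*

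$$\rho(\mu_{F'})\le\rho(\mu_F)$$

*for every proper criterion on $\mathcal M$. The inequality is strict for every strictly proper criterion.*

Here $F$ may have exactly the right tail, while $H$ may be arbitrarily optimistic or pessimistic.

Consider now Model GE of Taillardat et al. (2023). Fix $0<\gamma<1$ and let $\Delta$ be Gamma distributed with shape and rate $1/\gamma$. Given $\Delta$, the observation is exponential with rate $\Delta$, so that its climatology is $\mathrm{GP}(1,\gamma)$. The $\lambda$-informed forecaster issues $\lambda\,\mathrm{Exp}(\Delta)+(1-\lambda)\,\mathrm{GP}(1,\gamma)$, where $0\le\lambda\le1$. The extremist issues $\mathrm{Exp}(\Delta/\tau)$, where $\tau>1$.

**Corollary 4.** *In Model GE, the CRPS distributions of all these forecasts belong to $\mathcal M$. The relative excess of the mean CRPS over the ideal one is*

$$r=\frac{(1-\lambda)^2\gamma}{2-\gamma}\quad(\lambda\text{-informed}),\qquad r=\frac{(\tau-1)^2}{\tau+1}\quad(\text{extremist}).$$

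*Of two forecasts with different values of $r$, every proper criterion on $\mathcal M$ weakly prefers the one with the smaller value. Every strictly proper criterion strictly prefers it.*

**Table 1.** The ranking shared by all strictly proper criteria on $\mathcal M$, for $\gamma=1/4$.

| Forecast | $r$ |
|---|---|
| Ideal | 0 |
| Extremist, $\tau=1.1$ | 0.48% |
| 0.75-informed | 0.89% |
| 0.5-informed | 3.57% |
| Extremist, $\tau=1.4$ | 6.67% |
| 0.25-informed | 8.04% |
| Climatological | 14.29% |
| Extremist, $\tau=1.8$ | 22.86% |

Taillardat et al. found this ordering for the mean CRPS by simulation. They regarded it as unsatisfactory, since the extremists have the correct tail regime. Corollary 4 shows that a criterion on $\mathcal M$ cannot reverse any of these comparisons without becoming improper.

### 3.3. The logarithmic score

The same authors suggested extending their approach to the logarithmic, or ignorance, score $-\log f(y)$. Let $F$ and $G$ now have Lebesgue densities $f$ and $g$ on $\mathbb R$. Definition 2 applies as before, with score distributions on $\mathbb R$.

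**Theorem 3.** *A criterion $\rho$ on the distributions on $\mathbb R$ with finite mean is proper for the logarithmic score if and only if $\rho(\mu)\le\rho(\nu)$ whenever*

$$m(\mu)<m(\nu)\quad\text{and}\quad\int_0^1 e^{\varepsilon\{q_\mu(u)-q_\nu(u)\}}\,du<\infty\ \text{ for some }\varepsilon>0. \tag{4}$$

*In particular, the tail index of the positive part of the score is proper.*

For this score, a proper criterion can detect an error in the forecast's own tail. Let $G=\mathrm{GP}(1,\gamma)$ with $0<\gamma<1$, and write $\overline G=1-G$. Let $F_t$ have density $g$ below $t$ and density $\overline G(t)e^{-(y-t)}$ above $t$. Since $g\le1$, the excess mean score of $F_t$ is at most

$$-\overline G(t)\log\overline G(t)+\mathbb E(Y-t)_+ ,$$

which tends to zero as $t\to\infty$. But the score of $F_t$ equals $Y$ plus a constant on $\{Y>t\}$, so its tail index is $\gamma$ for every $t$. The ideal score is exponentially distributed and has tail index zero.

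Pessimistic tails cannot be separated in this way. Suppose that $F$ and $G$ have integrable scores and that $\mathbb P(F\ne G)>0$. For any forecast $H$ with a density, however heavy its tail, and all small $\varepsilon>0$, every proper criterion in Theorem 3 weakly prefers $(1-\varepsilon)G+\varepsilon H$ to $F$; see Appendix F.

## 4. Discussion

Studying the CRPS as a random variable had two aims. The first was to measure how much information a forecast carries about extreme events. This can be done properly, and on $\mathcal M$ the order of the return levels is the only tail feature of the score that can be used. The second was to reward the correct tail regime. No proper criterion on $\mathcal M$ guarantees this. The logarithmic score achieves it in part, for sufficiently optimistic errors.

The results concern the unconditional distribution of the score. They do not cover criteria that also use the observation, such as the index of Taillardat et al. (2023), which conditions on $Y$ being large. Propriety is required over all prediction spaces, and the proof of Theorem 1 uses forecasts supported on two points. Requiring it only within a parametric family, or only among calibrated forecasts, is a weaker condition that may admit more criteria. Finally, the statements are about population distributions, and we do not claim that a finite-sample estimate of the tail index is proper.

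Theorem 2 shows that further proper criteria appear outside $\mathcal M$, for instance at extreme value index one. Their classification remains open, as does the classification for bounded kernel scores.

## Appendix A. Prediction framework and kernel scores

We use the prediction spaces of Gneiting and Ranjan (2013). Outcomes lie in a Polish space, and $\Phi$ is a Borel map into a separable real Hilbert space. All forecasts, including the ideal one, almost surely satisfy $\int\|\Phi\|^2dF<\infty$. For the CRPS this is the usual condition of a finite first moment.

Full range means that there are Borel maps $y_0,y_1$ on $[0,\infty)$ with

$$\|\Phi(y_1(L))-\Phi(y_0(L))\|=L\qquad\text{for all }L\ge0.$$

For the weighted CRPS with $w$ locally integrable, take $\Phi(y)=\mathbf 1_{[y,\infty)}-\mathbf 1_{[0,\infty)}$ in $L^2(w\,dx)$; see also Allen et al. (2023). The map $t\mapsto\|\Phi(t)-\Phi(-t)\|^2=\int_{-t}^tw$ is continuous and non-decreasing, so the score has full range when $\int w=\infty$. For the squared error, take $\Phi(y)=y$. For the energy score with exponent $\beta\in(0,2)$, Schoenberg (1938) provides $\Phi$ with $\|\Phi(y)-\Phi(y')\|^2=|y-y'|^\beta$.

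Put $\xi=\Phi(Y)-\int\Phi\,dF$. With conditional expectations computed under $G$,

$$S(F,Y)=\|\xi\|^2,\qquad S(G,Y)=\|\xi-\mathbb E(\xi\mid\mathcal A)\|^2. \tag{A.1}$$

A *chain of length $n$ from $\nu$ to $\mu$* is a sequence $\mu=\pi_n\lhd\dots\lhd\pi_1\lhd\pi_0=\nu$. Different links may use different prediction spaces.

## Appendix B. Proof of Proposition 1 and of the sufficiency of (1)

By (A.1), $\sqrt{S(G,Y)}\le\|\xi\|+\mathbb E(\|\xi\|\mid\mathcal A)$. Convexity and Jensen's inequality give

$$\varphi\big(\sqrt{S(G,Y)}\big)\le\tfrac12\varphi(2\|\xi\|)+\tfrac12\mathbb E\{\varphi(2\|\xi\|)\mid\mathcal A\},$$

which proves (3). Taking $\varphi(x)=x^{2/g}$ with $0<g\le2$ shows that $\min(\gamma(\cdot),2)$ is proper. Distributions with finite mean have tail index at most one, so the cap is inactive for them.

For the last assertion, let $0<a<1/2$ and $\mathbb P(L>x)=(4/x)^a$ for $x\ge4$. Given $\mathcal A=\sigma(L)$, let $Y=y_1(L)$ with probability $L^{-1/2}$ and $Y=y_0(L)$ otherwise. The forecast $\delta_{y_0(L)}$ has score moments $\mathbb E S^r=\mathbb EL^{2r-1/2}$, so its tail index is $4/(2a+1)$. The ideal score is at least $L$, so its tail index is at least $1/a>4/(2a+1)$. Since $4/(2a+1)\to2$ as $a\to1/2$, every cap above $2$ gives an improper criterion. ∎

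**Lemma 1.** *Suppose that $m(\nu)<\infty$ and that there is a chain of length $n$ from $\nu$ to $\mu$. Then either $\mu=\nu$ or $m(\mu)<m(\nu)$. Moreover,*

$$\sqrt{\mathrm{ES}_\mu(u)}\le\sqrt{\mathrm{ES}_\nu(u)}+2^n\sqrt{q_\nu(u)},\qquad 0<u<1. \tag{B.1}$$

*In particular, $q_\mu=O(q_\nu)$ if $\nu\in\mathcal M$.*

*Proof.* One link lowers the mean by $\mathbb E\|\mathbb E(\xi\mid\mathcal A)\|^2$. If this is zero, the two scores coincide almost surely. This proves the first claim.

For $t\ge0$, write $\xi=\xi_1+\xi_2$, where $\xi_1$ is the radial projection of $\xi$ on the ball of radius $t$. Then $\|\xi_2\|=(\|\xi\|-t)_+$ and

$$\|\xi-\mathbb E(\xi\mid\mathcal A)\|\le2t+\|\xi_2-\mathbb E(\xi_2\mid\mathcal A)\|.$$

Conditional centring does not increase the second moment. Therefore

$$\mathbb E\big(\sqrt{S(G,Y)}-2t\big)_+^2\le\mathbb E\big(\sqrt{S(F,Y)}-t\big)_+^2 .$$

Iterate this along the chain and take $t=\sqrt{q_\nu(u)}$ to obtain

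$$\int_0^1\big(\sqrt{q_\mu}-2^nt\big)_+^2\le\int_0^1\big(\sqrt{q_\nu}-t\big)_+^2\le\int_0^uq_\nu .$$

Minkowski's inequality on $(0,u)$ gives (B.1). The last claim follows from $q_\mu\le\mathrm{ES}_\mu$. ∎

With $n=1$, Lemma 1 proves both "if" statements of Theorem 1.

## Appendix C. Proof of the necessity of (1)

### C.1. Two-point moves

We work with distributions of the *square root* of the score. For finite measures $\alpha,\beta$ on $[0,\infty)$, write $\alpha\to\beta$ if there is a finite measure $\Pi$ on triples $(a,b,p)\in[0,\infty)^2\times[0,1]$ such that

$$\alpha=\int\{p\delta_a+(1-p)\delta_b\}\,d\Pi,\qquad \beta=\int\{p\delta_{(1-p)(a+b)}+(1-p)\delta_{p(a+b)}\}\,d\Pi .$$

We call this a *move*. We write $\alpha\leadsto\beta$ if finitely many moves lead from $\alpha$ to $\beta$.

A move between probability measures gives a link of a chain. Indeed, draw $(a,b,p)$ from $\Pi$, let it generate $\mathcal A$, and put $L=a+b$. Let $Y=y_1(L)$ with conditional probability $p$, and $Y=y_0(L)$ otherwise. Let $F$ give these two points the probabilities $b/L$ and $a/L$, or $1/2$ each if $L=0$. The root score of $F$ is then $a$ at $y_1(L)$ and $b$ at $y_0(L)$. The corresponding ideal root scores are $(1-p)L$ and $pL$.

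Three special cases will be used:

- $a=b$ and $p=1/2$ leaves mass in place;
- $p=1$ sends mass to zero;
- $p=1/2$ sends two equal masses to their midpoint.

Moves can be added, integrated against a finite measure, and dilated. Short sequences can be padded with moves that leave mass in place, so the same is true of measurable families of sequences of bounded length. In particular, we may transform part of a measure and leave the rest unchanged.

**Lemma 2.** *Let $\theta_0<1$, and let $X,Z$ be non-negative measurable functions on a finite measure space with $Z\le\theta_0X$. Then $\mathcal L(X)\leadsto\mathcal L(Z)$, where $\mathcal L$ denotes the image measure.*

*Proof.* For $0\le p\le1/2$,

$$\delta_1\to p\delta_1+(1-p)\delta_0\to p\delta_{1-p}+(1-p)\delta_p\to\tfrac12\delta_0+\tfrac12\delta_p\to\delta_{p/2}.$$

The first and third moves send mass to zero, the second uses the triple $(1,0,p)$, and the fourth takes a midpoint. So $\delta_1$ can be taken to any $\delta_x$ with $x\in[0,1/4]$ in four moves.

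Choose $k$ with $2^k(1-\theta_0)\ge4$. Given $\theta\in[0,\theta_0]$, put $j=\lfloor2^k\theta\rfloor$, so that $j+4\le2^k$. Split $\delta_1$ into $2^k$ equal parts. Leave $j$ of them at $1$, take four to $(2^k\theta-j)/4$, and send the others to zero. Then $k$ rounds of midpoints produce $\delta_\theta$.

This takes $k+4$ moves, which depend measurably on $\theta$. Apply it with $\theta=Z/X$, where $0/0=0$, dilate by $X$, and integrate. ∎

For real random variables, write $\chi\Rightarrow\chi'$ if $\mathcal L(|\chi|)\leadsto\mathcal L(\theta|\chi'|)$ for every $\theta\in(0,1)$. This relation is transitive, because moves can be dilated. By Lemma 2 and the quantile coupling, $\chi\Rightarrow\chi'$ holds whenever one move takes $\mathcal L(|\chi|)$ to a distribution that stochastically dominates $\mathcal L(|\chi'|)$.

**Lemma 3.** *On a finite probability space, let $\chi$ be a real random variable and let $v$ take dyadic rational values in $[-1,1]$. Then $\chi\Rightarrow R_v\chi$, where*

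$$R_v\chi=\chi-\mathbb E(v\chi)\,v .$$

*Proof.* We first show that $\zeta\Rightarrow\zeta-\mathbb E\zeta$ for every $\zeta$ with finitely many values. The distribution of $\zeta$ is a finite mixture of distributions $p\delta_x+(1-p)\delta_{x'}$ that all have mean $c=\mathbb E\zeta$. For each of them,

$$|x-c|\le(1-p)(|x|+|x'|),\qquad |x'-c|\le p(|x|+|x'|).$$

The move with triples $(|x|,|x'|,p)$ therefore gives the required domination.

Next, suppose that the points of a finite probability space are grouped in pairs of equal probability, and that $\zeta'$ is obtained by averaging $\zeta$ within each pair. Then $\zeta\Rightarrow\zeta'$, by a midpoint move and the triangle inequality.

Now take the product of the given space with a uniform space of $2^k$ points. For large $k$, there is a variable $V$ with values $\pm1$ whose average over the new coordinate is $v$. Since $|\chi|=|V\chi|$ and

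$$|V\chi-\mathbb E(V\chi)|=|\chi-\mathbb E(v\chi)V|,$$

the first paragraph gives $\chi\Rightarrow\chi-\mathbb E(v\chi)V$. Then $k$ rounds of pairwise averaging over the new coordinate give $R_v\chi$. ∎

### C.2. Bounded distributions

**Lemma 4.** *Let $\alpha,\beta$ be compactly supported measures on $[0,\infty)$ with the same finite mass. If $\int x^2d\beta<\int x^2d\alpha$, then $\alpha\leadsto\beta$.*

*Proof.* Normalize the mass to one, and let $X\sim\alpha$ and $Z\sim\beta$ be defined on one probability space. By rounding, choose $\varepsilon>0$ and variables $\chi,\eta$ with finitely many values such that

$$0\le\chi\le X,\qquad\eta\ge Z+2\varepsilon,\qquad\|\eta\|_2<\|\chi\|_2 .$$

Then $X\Rightarrow\chi$. On the finite space generated by $\chi$ and $\eta$, consider the path

$$\chi_t=\big\{(1-t)\|\chi\|_2+t\|\eta\|_2\big\}\frac{(1-t)\chi+t\eta}{\|(1-t)\chi+t\eta\|_2},\qquad0\le t\le1 .$$

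The denominator does not vanish, so the path is Lipschitz in the supremum norm, with some constant $\Lambda$.

Fix $n$, and put $x_j=\chi_{j/n}$ and $h_j=x_j-x_{j+1}$. Then

$$c_j:=\mathbb E(h_jx_j)=\tfrac12\big(\|x_j\|_2^2-\|x_{j+1}\|_2^2+\|h_j\|_2^2\big)\ge\frac{\|\eta\|_2(\|\chi\|_2-\|\eta\|_2)}{n},$$

whereas $\|h_j\|_\infty^2\le\Lambda^2/n^2$. For large $n$, every $v_j=h_j/\sqrt{c_j}$ therefore takes values in $[-1,1]$. Also $R_{v_j}x_j=x_j-h_j=x_{j+1}$, so that

$$R_{v_{n-1}}\cdots R_{v_0}\chi=\eta .$$

The left side is continuous in $(v_0,\dots,v_{n-1})$. Replace each $v_j$ by a close dyadic approximation with values in $[-1,1]$. Lemma 3 then gives $\chi\Rightarrow\zeta$ for some $\zeta$ with $\|\zeta-\eta\|_\infty\le\varepsilon$.

Since $\zeta$ is bounded and $\zeta\ge Z+\varepsilon$, there is $\theta\in(0,1)$ with $Z\le\theta^2\zeta$. Hence $\alpha\leadsto\mathcal L(\theta\zeta)\leadsto\beta$, the last step by Lemma 2. ∎

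### C.3. The tail

**Lemma 5.** *Let $\nu\in\mathcal M$, and let $\mu$ be a distribution on $[0,\infty)$ with $m(\mu)<m(\nu)$ and $q_\mu=O(q_\nu)$. Then there is a finite chain from $\nu$ to $\mu$. If $\mu\in\mathcal M$, all its members can be taken in $\mathcal M$.*

*Proof.* Choose $A,C\ge1$ and $u_0\in(0,1)$ such that $\mathrm{ES}_\nu\le Aq_\nu$ and $q_\mu\le Cq_\nu$ on $(0,u_0]$. The function $e(u)=\int_0^uq_\nu$ is positive, and $(\log e)'(u)\ge1/(Au)$ almost everywhere on this interval. Thus $e(u)\le K^{-1/A}e(Ku)$ whenever $K\ge1$ and $Ku\le u_0$. It follows that

$$q_\mu(u)\le C\,\frac{e(u)}u\le CA\,K^{1-1/A}q_\nu(Ku).$$

Fix $K\ge2$ with $CAK^{-1/A}\le1/8$. Then

$$q_\mu(u)\le\frac K8\,q_\nu(Ku),\qquad0<u\le u_0/K. \tag{C.1}$$

Choose $u_1\in(0,u_0]$ such that $\int_{u_1}^1q_\nu>m(\mu)$.

Let $\alpha_{\rm t}$ and $\alpha_{\rm b}$ be the images under $\sqrt{q_\nu}$ of Lebesgue measure on $(0,u_1)$ and on $(u_1,1)$. Let $\beta_{\rm t}$ and $\beta_{\rm b}$ be the images under $\sqrt{q_\mu}$ of Lebesgue measure on $(0,u_1/K)$ and on $(u_1/K,1)$. The measures $\alpha_{\rm b}$ and $\beta_{\rm b}$ have compact support. We take $\alpha_{\rm t}+\alpha_{\rm b}$ to $\beta_{\rm t}+\beta_{\rm b}$ in two stages.

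*Stage 1.* We act on one half of $\alpha_{\rm t}$ and leave everything else unchanged. By Lemma 4,

$$\delta_1\leadsto\frac2K\,\delta_{\sqrt{K/4}}+\Big(1-\frac2K\Big)\delta_0 ,$$

because the right side has second moment $1/2$. Dilate this fixed sequence of moves by $x$ and integrate against $\frac12\alpha_{\rm t}(dx)$. The result is a mass at zero plus the image of Lebesgue measure on $(0,u_1/K)$ under

$$u\mapsto\sqrt{Kq_\nu(Ku)/4}.$$

By (C.1) and Lemma 2 with $\theta_0=2^{-1/2}$, this image can be taken to $\beta_{\rm t}$.

*Stage 2.* Send the unused half of $\alpha_{\rm t}$ to zero. The current measure is then

$$\beta_{\rm t}+\big\{(u_1-u_1/K)\,\delta_0+\alpha_{\rm b}\big\}.$$

The measure in braces has compact support and the same mass as $\beta_{\rm b}$. Its second moment is $\int_{u_1}^1q_\nu>m(\mu)\ge\int x^2d\beta_{\rm b}$. Lemma 4 takes it to $\beta_{\rm b}$, which completes the chain.

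Suppose now that $\mu\in\mathcal M$, and let $\pi$ be a score distribution met in Stage 1. Lemma 1 gives $q_\pi=O(q_\nu)$. The unused half of $\alpha_{\rm t}$ gives $q_\pi(u)\ge q_\nu(2u)$ for $2u<u_1$. For such $u$,

$$q_\nu(u)\le2\,\mathrm{ES}_\nu(2u)\le2Aq_\nu(2u)\le 2Aq_\pi(u).$$

Hence $\pi\in\mathcal M$. A move preserves compact support, so every distribution produced in Stage 2 agrees with $\mu$ outside a bounded set. It is therefore either bounded or has the same return levels as $\mu$ near zero. In both cases it belongs to $\mathcal M$. ∎

A proper criterion on $\mathcal M$ cannot increase along the chain of Lemma 5, which gives (1). Since $\mu\ne\nu$, at least one link joins two different distributions, so the inequality is strict for a strictly proper criterion. This completes the proof of Theorem 1. ∎

## Appendix D. Proof of Theorem 2

If $\nu\in\mathcal M$, use the chain of Lemma 5. Its members have finite mean by Lemma 1.

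If $\nu\notin\mathcal M$, there is a sequence $u_j\to0$ with $q_\nu(u_j)/\mathrm{ES}_\nu(u_j)\to0$. Define $\mu$ by $q_\mu=2q_\nu\mathbf 1_{(0,v)}$, with $v$ small enough that $m(\mu)<m(\nu)$. Both premises of (1) hold. A chain of length $n$ from $\nu$ to $\mu$ would give, by (B.1),

$$(\sqrt2-1)\sqrt{\mathrm{ES}_\nu(u_j)}\le2^n\sqrt{q_\nu(u_j)}$$

for all large $j$. This is impossible.

Set $\rho(\pi)=0$ if there is a finite chain from $\nu$ to $\pi$, and $\rho(\pi)=1$ otherwise. This criterion is proper, because any chain can be extended by one more link. It satisfies $\rho(\nu)=0<1=\rho(\mu)$, so (1) fails. ∎

## Appendix E. Proofs of the corollaries

*Corollary 1.* The stated condition implies (1). Conversely, let $\rho$ be a proper tail criterion and let $q_\mu=O(q_\nu)$. If $\nu=\delta_0$, then $\mu=\delta_0$. Otherwise replace $q_\mu$ by $q_\mu\mathbf 1_{(0,v)}$. This preserves both $\rho(\mu)$ and membership of $\mathcal M$, and for small $v$ it brings the mean below $m(\nu)$. Theorem 1 applies. ∎

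*Corollary 2.* For $x$ strictly between $y$ and a median of $F$, we have $|F(x)-\mathbf 1\{x\ge y\}|\ge1/2$. Therefore

$$\tfrac14|y-\operatorname{med}F|\le\mathrm{CRPS}(F,y)\le|y|+\int|x|\,dF(x). \tag{E.1}$$

So the climatological score has tail index $\gamma_Y\le1$. The climatological forecast is $\mathcal A$-measurable, and Proposition 1 gives $\gamma(\mu_G)\le\gamma_Y$. The cap is thus inactive for $G$, and $\gamma(\mu_G)\le\gamma(\mu_F)$ for every $\mathcal A$-measurable $F$.

This proves part 1. Part 2 follows by taking $F$ ideal for a smaller $\sigma$-algebra. For part 3, take $F=\delta_{\hat y}$, whose CRPS is $|Y-\hat y|$, and use the first inequality of (E.1) for $G$. ∎

*Corollary 3.* Let $\|\cdot\|$ be the $L^2(dx)$ norm, and choose $\eta>0$ with $\eta^2<m(\mu_F)-m(\mu_G)$. Let $G^t$ be the image of $G$ under $y\mapsto\min(y,t)$. Take $t$ to be the smallest positive integer with $\|G^t-G\|\le\eta/2$, and set

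$$\varepsilon=\frac{\eta}{2(\eta+\|H-G^t\|)},\qquad F'=(1-\varepsilon)G^t+\varepsilon H .$$

These quantities are $\mathcal A$-measurable. Beyond $t$, the survival function of $F'$ is $\varepsilon$ times that of $H$. Also $\|F'-G\|\le\eta$, which gives

$$m(\mu_{F'})\le m(\mu_G)+\eta^2<m(\mu_F),\qquad\big|\sqrt{q_{\mu_{F'}}}-\sqrt{q_{\mu_G}}\big|\le\eta .$$

So $\mu_{F'}$ is either bounded or has return levels asymptotic to those of $\mu_G$, and it belongs to $\mathcal M$. By Lemma 1, $q_{\mu_G}=O(q_{\mu_F})$. Since $q_{\mu_F}$ is bounded away from zero near $u=0$, we also have $q_{\mu_{F'}}=O(q_{\mu_F})$. Theorem 1 applies. ∎

*Corollary 4.* Write $Y=E/\Delta$, with $E$ standard exponential and independent of $\Delta$. For $\tau\ge1$,

$$\mathrm{CRPS}(\mathrm{Exp}(\Delta/\tau),Y)=M/\Delta,\qquad M=E+2\tau e^{-E/\tau}-3\tau/2 .$$

The variable $M$ is positive and has all moments, and $\mathbb P(1/\Delta>s)\sim c\,s^{-1/\gamma}$ for some $c>0$. Under these conditions, Breiman's (1965) lemma gives $\mathbb P(M/\Delta>s)\sim c\,\mathbb E(M^{1/\gamma})\,s^{-1/\gamma}$.

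For $\lambda<1$, let $F_\lambda$ be the informed forecast and $x_0$ the climatological median. Since $F_\lambda\ge(1-\lambda)/2$ beyond $x_0$, convexity of the CRPS in the forecast and (E.1) give

$$\frac{(1-\lambda)^2}4(Y-x_0)_+\le\mathrm{CRPS}(F_\lambda,Y)\le\mathrm{CRPS}(F_1,Y)+Y+\frac1{1-\gamma}.$$

All the score distributions therefore have return levels between two positive multiples of $u^{-\gamma}$ near zero. They belong to $\mathcal M$, and Theorem 1 orders them by their means.

The ideal mean is $\mathbb E\{1/(2\Delta)\}=1/\{2(1-\gamma)\}$. The climatological mean is $\int F_0(1-F_0)\,dx=1/\{(2-\gamma)(1-\gamma)\}$. The excess mean of a forecast $F$ is $\mathbb E\|F-F_1\|^2$. The two formulas for $r$ follow from $F_\lambda-F_1=(1-\lambda)(F_0-F_1)$ and

$$\int_0^\infty\big(e^{-\Delta x}-e^{-\Delta x/\tau}\big)^2dx=\frac{(\tau-1)^2}{2\Delta(\tau+1)}.\qquad ∎$$

## Appendix F. Proof of Theorem 3

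We first show that, for the logarithmic score and distributions $\mu,\nu$ on $\mathbb R$,

$$\mu\lhd\nu\iff\int_0^1e^{q_\mu(u)-q_\nu(u)}\,du\le1. \tag{F.1}$$

Let $Z=-\log g(Y)$ and $Z'=-\log f(Y)$. Then $\mathbb E(e^Ze^{-Z'})=\mathbb E\{f(Y)/g(Y)\}\le1$. This is the familiar inequality behind the competitive optimality of Bell and Cover (1980). The expected product of two non-negative variables with given distributions is smallest when they are oppositely ordered. Applied to $e^Z$ and $e^{-Z'}$, this gives the right side of (F.1).

Conversely, assume the right side, and put $\psi(u)=\int_{1/2}^ue^{q_\mu(v)}dv$. The interval $J=\psi((0,1))$ is bounded above, because $q_\mu$ is non-increasing. For $U$ uniform, $Y=\psi(U)$ has density $g=\exp(-q_\mu\circ\psi^{-1})$ on $J$. Define $f=\exp(-q_\nu\circ\psi^{-1})$ on $J$. Its integral there is $\int_0^1e^{q_\mu-q_\nu}\le1$, so it can be completed to a density to the right of $J$. With $\mathcal A$ trivial, the two scores are $q_\mu(U)$ and $q_\nu(U)$. This proves (F.1).

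Now let $\mu,\nu$ have finite means and put $d=q_\mu-q_\nu$. If $\mu\lhd\nu$ and $\mu\ne\nu$, then $\int d<\int(e^d-1)\le0$. So (4) holds with $\varepsilon=1$, and the condition of the theorem implies propriety.

Conversely, suppose that (4) holds. The functions $n(e^{d/n}-1)$ are integrable for large $n$ and decrease to $d$. Since $\int d<0$, there is $n$ with $\int e^{d/n}\le1$. The functions $q_\nu+jd/n$, $0\le j\le n$, are convex combinations of $q_\mu$ and $q_\nu$. They are thus return level functions of distributions with finite mean, and by (F.1) these form a chain from $\nu$ to $\mu$. Every proper criterion therefore satisfies $\rho(\mu)\le\rho(\nu)$.

Under (4), $d_+$ has all moments and $(q_\mu)_+\le(q_\nu)_++d_+$. Hence the tail index of the positive part of the score is proper. ∎

It remains to prove the claim at the end of Section 3.3. Let $\mu$, $\nu$ and $\pi$ be the score distributions of $G$, $F$ and $(1-\varepsilon)G+\varepsilon H$. Then $q_\pi\le q_\mu-\log(1-\varepsilon)$. By (F.1), $(q_\mu-q_\pi)_+$ is integrable, so $\pi$ has finite mean. Again by (F.1), $\int e^{q_\pi-q_\nu}\le1/(1-\varepsilon)$. Since $m(\mu)<m(\nu)$, we have $m(\pi)<m(\nu)$ for small $\varepsilon$. So (4) holds for the pair $(\pi,\nu)$. ∎
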